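# The Price of Heterogeneity in Private Federated Learning Without a Trusted Server

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what it costs for silos to hold differently distributed data when each silo's messages must be differentially private. For Euclidean Lipschitz convex losses, heterogeneity is known to be free. We show that in general it is not, and that its price is *the square root of the dual VC dimension*.

Consider any binary hypothesis class with Littlestone dimension $\ell$ and dual VC dimension $d^*$, and any fixed number $N\ge2$ of silos with $n$ records each. Up to logarithms and factors polynomial in $\ell$, the minimax error of realizable learning is $\sqrt{d^*}/(\epsilon n)$. With i.i.d. silos, or with a trusted server, it is $\widetilde O(\ell^2/(\epsilon n))$. Since $d^*$ can equal $2^\ell$, the gap can be exponential.

The lower bound covers all fully interactive protocols and improper predictors. It rules out a private Occam's razor for two silos, and it extends to $\ell_1$-constrained least squares. The upper bound rests on a new private softmax for infinite Littlestone classes. This tool also gives synthetic data from $2^{\ell/2}\mathrm{poly}(\ell)$ records, where the best previous bound we know of is doubly exponential.

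## 1 Introduction

Institutions often collaborate because their data differ. A specialist hospital may hold the cases for a study while a population registry holds the controls. If neither trusts the other or the server, everything they send must protect their own records. Lowy and Razaviyayn [17] formalized this requirement for federated learning (FL) and found the optimal rates for convex losses with i.i.d. silos. They asked what happens with non-i.i.d. silos. Gao, Lowy, Zhou and Wright [13] showed that the rate for Euclidean Lipschitz convex losses does not change. We take up the question for arbitrary binary hypothesis classes.

There are $N$ silos. Silo $i$ holds a data set $X_i$ of $n$ independent records from a distribution $\mathcal D_i$ on $\mathcal X\times\{\pm1\}$. Given a class $\mathcal C\subseteq\{\pm1\}^{\mathcal X}$, the silos seek a predictor $h$, not necessarily in $\mathcal C$, with small

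$$\mathrm{err}(h):=\frac1N\sum_{i=1}^N\mathbb P_{(x,y)\sim\mathcal D_i}(h(x)\ne y).$$

An instance is *realizable* if some $c\in\mathcal C$ has error zero. It is *i.i.d.* if all the $\mathcal D_i$ coincide.

**Notion of Privacy:** A protocol runs for any finite number of rounds. In each round, every silo draws a possibly empty message from a distribution determined by its data and the transcript so far. The transcript $Z$ contains all messages and the server's coins, and it determines the output. Silos with private state are covered, since state can be resampled given a silo's data and the transcript.

Two laws are *$(\epsilon,\delta)$-indistinguishable* if $P(E)\le e^\epsilon Q(E)+\delta$ for all events $E$, and vice versa.

**Definition 1.** *A protocol is $(\epsilon,\delta)$-inter-silo record-level differentially private (ISRL-DP) if replacing one record of one silo, with all other data fixed arbitrarily, gives an $(\epsilon,\delta)$-indistinguishable law of $Z$.*

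This is the model called LDP in the workshop version of [17]. Our algorithms also protect each silo when all other parties deviate from the protocol.

Let $\mathcal E_{\rm het}(\mathcal C)$ be the minimax expected error of ISRL-DP protocols over realizable instances. Let $\mathcal E_{\rm iid}(\mathcal C)$ be the same quantity over realizable i.i.d. instances.

**Notation and Assumptions:** The *Littlestone dimension* [16] is defined recursively. The empty class has dimension $-1$ and a nonempty class has dimension at least $0$. A class has dimension at least $t+1$ if some point splits it into two parts of dimension at least $t$. We write $\ell=\mathrm{Ldim}(\mathcal C)$. With a trusted server, $\mathcal C$ is privately learnable exactly when $\ell<\infty$ [1].

The *dual VC dimension* $d^*$ is the largest $d$ for which some $c_1,\dots,c_d\in\mathcal C$ make $(c_1(x),\dots,c_d(x))$ take all $2^d$ values. One has $\mathrm{VC}(\mathcal C)\le\ell\le\log_2|\mathcal C|$ and $d^*<2^{\ell+1}$ [3]. The *stumps* $x\mapsto x_j$ on $\{\pm1\}^d$ have $d^*=d$ and $\ell=\lfloor\log_2d\rfloor$.

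The notation $\widetilde O$ hides powers of logarithms of the parameters, including $1/\delta$.

**Assumption 1.** *The sets $\mathcal X$ and $\mathcal C$ are countable, $1\le\ell<\infty$, $d^*\ge1$, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$.*

Countability serves only to avoid measurability questions.

**Related Work and Our Contributions:** For every class with $d^*\ge10$, every $N\ge2$ and every $\delta\le1/(4096n^2N)$, we prove

$$\Omega\left(\min\left\{1,\frac{\sqrt{d^*}}{\epsilon n\sqrt N}\right\}\right)\le\mathcal E_{\rm het}(\mathcal C)\le\widetilde O\left(\frac{\ell^3\sqrt{d^*}}{\epsilon n}\right),\qquad \mathcal E_{\rm iid}(\mathcal C)\le\widetilde O\left(\frac{\ell^2}{\epsilon n}\right).\tag{1}$$

Appendix A credits the techniques we build on.

**1. A lower bound for every class (Theorem 3.1).** Selecting a good feature is known to be hard when each silo has one record [24]. That obstacle disappears for i.i.d. silos once each can run a central algorithm alone. Our bound persists far beyond this point, even with two silos and noiseless labels. Earlier two-party separations [21] concern estimating a prescribed function, whereas a learner may output any accurate predictor.

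**2. A matching algorithm (Theorems 2.2 and 2.3).** Ghazi, Golowich, Kumar and Manurangsi [14], building on [6], release synthetic data for $\mathcal C$ from $\widetilde O(\ell^6\sqrt{\ell^*})$ records. Here $\ell^*\ge d^*$ is the dual *Littlestone* dimension, for which their general bound is doubly exponential in $\ell$. We need $\widetilde O(\ell^3\sqrt{d^*})$ records. By [8], this is optimal for every class up to logarithms and $\mathrm{poly}(\ell)$. Up to the same factors, at constant accuracy, *learning with two heterogeneous silos takes as many records as publishing synthetic data*.

**3. The dependence on the number of silos (Theorem 2.4 and Corollary 4.1).** The factor $1/\sqrt N$ in (1) is tight for worst-case finite classes. For silos drawn from two known populations, we determine the sample complexity for every class and every $N$, up to logarithms and $\mathrm{poly}(\ell)$, at constant $\epsilon$ and accuracy.

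**4. Heterogeneity can be costly for convex losses (Corollary 4.2).** For least squares over the $\ell_1$ ball in $\mathbb R^d$, two i.i.d. silos need $\mathrm{polylog}(d)$ records. Two heterogeneous silos need $\Omega(\sqrt d)$.

## 2 Upper Bounds for ISRL-DP FL

Appendix B contains the algorithms and proofs. For summable $u:\mathcal X\to\mathbb R$, write

$$\langle u,h\rangle=\sum_xu(x)h(x),\qquad\|u\|_{\mathcal C}=\sup_{c\in\mathcal C}|\langle u,c\rangle|.$$

Let $e_x$ be the indicator of $x$. Records $(x_j,y_j)$ with weights $w_j\in[0,1]$ are encoded as $u=\sum_jw_jy_je_{x_j}$. Replacing one weighted record moves $u$ by at most $2$ in $\|\cdot\|_1$.

**A Private Softmax for i.i.d. Silos:** An infinite class can have infinitely many near-maximizers of $\langle u,\cdot\rangle$, so the exponential mechanism does not apply. We enlarge the class by repeatedly adding majority votes of nearly unanimous sets, and we award a bonus for each level of voting. The process stops after $O(\ell)$ levels. With the bonus there are only $e^{\widetilde O(\ell)}$ near-maximizers, because any larger collection would contain a set whose vote beats the maximum.

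**Theorem 2.1.** *$\mathcal E_{\rm iid}(\mathcal C)=\widetilde O(\ell^2/(\epsilon n))$. A trusted server achieves the same bound on all realizable instances.*

For comparison, the central-model bounds known to us scale as $\ell^6$ [14] and $\ell^5$ [18].

**Private Summaries for Non-i.i.d. Silos:** The softmax is also a no-regret learner. A silo plays it against an opponent who builds synthetic data. The opponent needs only $O(d^*)$ samples from the softmax to find a good response, and composing these samples costs a factor $\sqrt{d^*}$ in privacy.

**Theorem 2.2.** *For every $\beta\in(0,1)$ there is a mechanism mapping $u$ to a finitely supported $v$ with*

$$\mathbb E\|u-v\|_{\mathcal C}\le\beta\|u\|_1+\Delta,\qquad\Delta=O\left(\frac{\ell^3\sqrt{d^*}}{\beta^2\epsilon}\ln^2\frac{\ell d^*}{\beta\delta}\right).$$

*Its outputs on $u$ and $u'$ are $(\epsilon,\delta)$-indistinguishable whenever $\|u-u'\|_1\le2$.*

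**Theorem 2.3.** *Let $\mathcal D_1,\dots,\mathcal D_N$ be arbitrary.*

1. *(Agnostic) A one-round ISRL-DP protocol outputs $\hat c\in\mathcal C$ with $\mathbb E\,\mathrm{err}(\hat c)\le\inf_{c\in\mathcal C}\mathrm{err}(c)+\alpha$ using $n=\widetilde O(\ell^3\sqrt{d^*}/(\alpha^3\epsilon))$.*
2. *(Realizable) An ISRL-DP protocol with $2\lceil\log_2n\rceil+1$ rounds has expected error $\widetilde O(\ell^3\sqrt{d^*}/(\epsilon n))$.*

Silos with the same distribution can share the cost of sampling.

**Theorem 2.4.** *Suppose the silos form known groups of size at least $N'$, with a common distribution within each group. Then an ISRL-DP protocol achieves expected excess error $\alpha$ using*

$$n=\widetilde O\left(\frac{\ell^5}{\alpha^4}+\frac{\ell^3}{\alpha^3\epsilon}\Big(1+\sqrt{d^*/N'}\Big)\right).$$

## 3 Lower Bounds for ISRL-DP FL

**Theorem 3.1.** *Let $N\ge2$ and $p\in(0,1]$. For every $(\epsilon,\delta)$-ISRL-DP protocol there is a realizable instance on which its output satisfies*

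$$\mathbb E\,\mathrm{err}(h)\ge\frac{\lfloor N/2\rfloor}{N}\,p\left(1-\frac{\pi}{2\sqrt{d^*}}-\frac{8\epsilon pn\sqrt N}{\sqrt{d^*}}-8n\sqrt{N\delta}\right).\tag{2}$$

*The instance has two known groups of identically distributed silos, of sizes $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$.*

Under the hypotheses of (1), choose $p=\min\{1,\sqrt{d^*}/(64\epsilon n\sqrt N)\}$. The bracket is then at least $1/4$, so the error is at least $p/12$. This gives the lower bound in (1).

For $N=2$ and $p=1$, one silo holds only positive examples and the other only negative ones. If $d^*\to\infty$, $\epsilon n=o(\sqrt{d^*})$ and $\delta=o(n^{-2})$, the error is at least $1/2-o(1)$. Thus even weak learning is impossible.

The proof begins with an unlearnable instance in which cases and controls have the same feature distribution. We move the mean of one random feature from $+1$ to $-1$ in both groups at once. Privacy forces the transcript to change very little along this path. Because the transcript likelihood factors across silos, it also changes very little when the feature is $+1$ for cases and $-1$ for controls. That last instance is realizable.

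No compositionality assumption or per-round privacy bound is needed, in contrast to the lower bounds of [17].

## 4 Consequences for Finite Classes and Convex Losses

With a trusted server, the private Occam's razor [15] learns any class of size $d$ with error $O(\ln d/(\epsilon nN))$. Without one, the optimal dependence on $d$ is exponentially worse.

**Corollary 4.1.** *Let $d\ge10$, $N\ge2$ and $\delta\le1/(4096n^2N)$. Then*

$$\sup_{|\mathcal C|=d}\mathcal E_{\rm het}(\mathcal C)=\widetilde\Theta\left(\min\left\{1,\frac{\sqrt d}{\epsilon n\sqrt N}\right\}\right).$$

**Corollary 4.2.** *Under the same conditions, consider the loss $(\langle w,x\rangle-y)^2$ with $\|w\|_1\le1$, $x\in\{\pm1\}^d$ and $y\in\{\pm1\}$. With heterogeneous silos, every ISRL-DP protocol has worst-case excess risk $\Omega(\min\{1,\sqrt d/(\epsilon n\sqrt N)\})$.*

With i.i.d. silos, one silo alone attains excess risk $\widetilde O(n^{-1/2}+(\epsilon n)^{-2/3})$ for this loss, with only logarithmic dependence on $d$ [2]. Both corollaries are proved in Appendix D.

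**Limitations:** Our results are information-theoretic. The algorithms need not be efficient, and the lower bound does not cover protocols that are only computationally private. We do not determine the optimal power of $\ell$. For a specific class and many distinct silo distributions, a factor $\sqrt N$ also remains between the bounds in (1).

# Appendix

## A Further Discussion of Related Work

Our nearly unanimous sets are the "good sets" of Malliaris and Shelah [20], and Lemma B.1(2) is their argument. Adjoining their majority votes to a Littlestone class is studied in [19], and the irreducible classes of [14] play a related role. Private selection among few near-maximizers goes back to [10]. What we add is the level bonus, which forces few near-maximizers for *every* data set, and a softmax over them that is both private and no-regret.

The game in Algorithm 1 follows Dual Query [12], which needs a finite query class. Sparsifying a mixture of concepts through the dual VC dimension is an idea from [22]. Boosting with capped weights is a standard route to private learning [7].

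The lower bound uses the arcsine prior of fingerprinting codes [23, 8]. Lemma C.1 is a Fisher information bound of the kind developed for federated privacy in [9]. Inequality (8) is the Pythagorean lemma of [4], who also apply it at the ends of a diagonal path. Here privacy controls the length of a path along which both groups have exactly the same feature distribution. This is what lets us rule out improper predictors.

## B Proofs of Upper Bounds

### B.1 Standard tools

We use the Laplace and Gaussian mechanisms, basic composition [11], and the following facts.

**(F1)** Adaptively compose $q$ mechanisms, each $(\epsilon_0,\delta_0)$-DP. If $\epsilon_0\le\epsilon/(8\sqrt{q\ln(2/\delta)})$ and $\delta_0\le\delta/(2q)$, the result is $(\epsilon/2,\delta)$-DP [11, Theorem 3.20].

**(F2)** For independent $z_1,\dots,z_m$ and a $\pm1$-valued class of VC dimension at most $V$, with $V\ge1$,

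$$\mathbb E\sup_f\Big|\frac1m\sum_j\big(f(z_j)-\mathbb Ef(z_j)\big)\Big|=O(\sqrt{V/m}).$$

This follows from symmetrization and chaining [5], which do not require identical distributions.

**(F3)** For $n$ i.i.d. records and a class with growth function $\Pi$, the expected supremum of the true error minus twice the empirical error is $O((1+\ln\Pi(2n))/n)$ [5].

### B.2 A hierarchy of majority votes

Let $\mathcal H_0=\mathcal C\cup(-\mathcal C)$ and $k=2\ell+1$. Then $\mathrm{Ldim}(\mathcal H_0)\le k$. Indeed, the Littlestone dimension is the optimal online mistake bound [16], and a learner can switch from $\mathcal C$ to $-\mathcal C$ after $\ell+1$ mistakes. The dual VC dimension of $\mathcal H_0$ is $d^*$, because negating some of $c_1,\dots,c_d$ does not affect whether all sign patterns occur.

Fix $K\ge2k+4$. Call a finite set $F$ of at least two functions *coherent* if, at every point, at most $|F|/K$ of its members disagree with the majority. Define

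$$\mathcal H_{r+1}=\{\mathrm{maj}(F):F\subseteq\mathcal H_r\text{ is coherent}\},\qquad\mathcal H=\bigcup_r\mathcal H_r.$$

**Lemma B.1.**

1. *$\mathrm{Ldim}(\mathcal H_r)\le k-r$ for $r\le k+1$, so $\mathcal H_{k+1}=\emptyset$. Also $\mathrm{VC}(\mathcal H)\le k$.*
2. *Every finite $F\subseteq\mathcal H_r$ with $|F|>K^k$ has a coherent subset.*
3. *Each $h\in\mathcal H_r$ has a random "rounding" $c\in\mathcal H_0$ with $\mathbb P(c(x)\ne h(x))\le k/K$ for every $x$.*

*Proof.* (1) A coherent $F$ has two members that differ somewhere, so $|F|\ge K$. On any set of at most $k+1$ points, the number of members agreeing with $\mathrm{maj}(F)$ throughout is therefore at least

$$|F|\big(1-(k+1)/K\big)\ge2.\tag{3}$$

Suppose $\mathcal H_{r+1}$ shatters a binary tree of depth $t$, where $0\le t\le k$. By (3), each branch is consistent with two distinct members of $\mathcal H_r$. Extend the branch by a point where they differ. Then $\mathcal H_r$ shatters a tree of depth $t+1$, and the first claim follows by induction on $r$.

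Iterating (3) shows that every $h\in\mathcal H$ agrees with a member of $\mathcal H_0$ on any $k+1$ given points. Hence $\mathrm{VC}(\mathcal H)\le k$.

(2) We show by induction on $t$ that $F$ has a coherent subset whenever $\mathrm{Ldim}(F)\le t$ and $|F|>K^t$. The case $t=0$ is vacuous. If $t\ge1$ and $F$ is not coherent, some point splits it into two parts of size greater than $K^{t-1}$. One part has dimension at most $t-1$, and the inductive hypothesis applies to it.

(3) Replace $h$ by a uniform member of a fixed coherent subset of $\mathcal H_{r-1}$ whose majority is $h$. Continue down to level $0$. Each of the at most $k$ steps changes the value at $x$ with probability at most $1/K$. ∎

### B.3 The private softmax and proof of Theorem 2.1

Set

$$M=(k+1)K^k,\qquad\tau=\frac1{KM},\qquad\Lambda=\ln(1+1/\tau),\qquad L=(k+1)(\Lambda+2).$$

Note that $L=O(\ell^2\ln K)$. For each pair $\iota=(h,r)$ with $h\in\mathcal H_r$, define

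$$s_u(\iota)=\langle u,h\rangle+(\Lambda+2)r,\qquad s_u^*=\sup_\iota s_u(\iota).$$

**Lemma B.2.** *If $\|u\|_1\le K/2$, at most $M$ pairs have score at least $s_u^*-\Lambda$.*

*Proof.* Otherwise more than $K^k$ of them share a level $r$. By Lemma B.1(2), their functions include a coherent set $F$. The function $h=\mathrm{maj}(F)$ lies in $\mathcal H_{r+1}$ and is pointwise within $2/K$ of the average of $F$. Thus

$$s_u(h,r+1)\ge(s_u^*-\Lambda)-\frac{2\|u\|_1}K+(\Lambda+2)>s_u^*,$$

a contradiction. ∎

In particular, the supremum $s_u^*$ is attained. For $\|u\|_1\le K/2$, consider the nonincreasing function

$$S_u(\theta)=\sum_\iota\tau\big(e^{s_u(\iota)-\theta}-1\big)_+.$$

On $[s_u^*-\Lambda,s_u^*]$ this is a finite sum. It decreases continuously and strictly from a value at least $1$ to $0$. Let $\theta_u$ be the point of this interval where it equals $1$. Define the distribution

$$\nu_u(\iota)=\tau\big(e^{s_u(\iota)-\theta_u}-1\big)_+,$$

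which has at most $M$ atoms. Write $\bar h_u=\mathbb E_{(h,r)\sim\nu_u}h$ for its mean.

**Lemma B.3.** *Suppose all vectors below have $\ell_1$ norm at most $K/2$. Let $a=\sup_{h\in\mathcal H}|\langle u-u',h\rangle|$, so that $a\le\|u-u'\|_1$.*

1. *Every atom $(h,r)$ of $\nu_u$ satisfies $\langle u,h\rangle\ge\|u\|_{\mathcal C}-L$.*
2. *If $a\le1/4$, then $\nu_u$ and $\nu_{u'}$ are $(2a,1/K)$-indistinguishable.*
3. *$\|\bar h_u-\bar h_{u'}\|_\infty\le12a$.*
4. *If $u_1=0$, then $\|u_{T+1}\|_{\mathcal C}\le L+\sum_{t=1}^T\langle u_{t+1}-u_t,\bar h_{u_{t+1}}\rangle$.*

*Proof.* (1) An atom has score at least $s_u^*-\Lambda\ge\|u\|_{\mathcal C}-\Lambda$. Its bonus is at most $k(\Lambda+2)$.

(2) The two score functions differ by at most $a$. Hence $S_u(\theta_{u'}-a)\ge S_{u'}(\theta_{u'})=1$, which gives $\theta_{u'}-a\le\theta_u$. By symmetry, $|\theta_u-\theta_{u'}|\le a$.

Since $\nu_u(\iota)+\tau=\tau\max\{1,e^{s_u(\iota)-\theta_u}\}$, we obtain $\nu_u(\iota)+\tau\le e^{2a}(\nu_{u'}(\iota)+\tau)$. Summing over the atoms of $\nu_u$ in an event $E$ gives

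$$\nu_u(E)\le e^{2a}\nu_{u'}(E)+(e^{2a}-1)/K.\tag{4}$$

For $a\le1/4$ we have $e^{2a}-1\le3a<1$, as needed.

(3) If $a\le1/4$, then (4) bounds the total variation distance by $6a$. If $a>1/4$, the claim is trivial.

(4) Let $\psi(t)=\int_0^t\ln(1+z/\tau)\,dz$. This function is convex and nonnegative, and $\psi(1)\le\Lambda$. Over finitely supported distributions $\nu$, define

$$\Phi(u)=\max_\nu\sum_\iota\big[\nu(\iota)s_u(\iota)-\psi(\nu(\iota))\big].$$

At $\nu_u$, the partial derivative of the objective in coordinate $\iota$ is $\min\{s_u(\iota),\theta_u\}$. This equals $\theta_u$ on the support and is at most $\theta_u$ elsewhere. By concavity, $\nu_u$ is a maximizer.

Using $\nu_{u_{t+1}}$ as a candidate in $\Phi(u_t)$ gives

$$\Phi(u_{t+1})-\Phi(u_t)\le\langle u_{t+1}-u_t,\bar h_{u_{t+1}}\rangle.$$

We also have $\Phi(0)\le k(\Lambda+2)$, and point masses give $\Phi(u)\ge\|u\|_{\mathcal C}-\Lambda$. Summing over $t$ proves the claim. ∎

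*Proof of Theorem 2.1.* Take $K=\max\{n,1/\delta,2k+4\}$. Silo 1 forms $u=\frac\epsilon8\sum_jy_je_{x_j}$, draws $(h,r)\sim\nu_u$, and sends $h$. Lemma B.3(2), with $a\le\epsilon/4$, gives privacy.

Realizability gives $\|u\|_{\mathcal C}=\epsilon n/8$. By Lemma B.3(1), $h$ misclassifies at most $4L/\epsilon$ of the silo's records. Now apply (F3), using $\mathrm{VC}(\mathcal H)\le k$.

A trusted server does the same on the pooled data with $K\ge nN$, and (F3) is applied to each silo separately. ∎

### B.4 Proof of Theorem 2.2

For absolute constants $C_0,C_1$, set

$$K=\Big(\frac{C_0\ell d^*}{\beta\delta}\Big)^5,\qquad\eta=\frac\beta{200},\qquad T=\Big\lceil\frac{4L}{\eta\beta}\Big\rceil,\qquad m=\Big\lceil\frac{C_1d^*}{\beta^2}\Big\rceil,$$

$$W_0=\frac{64\eta T\sqrt{Tm\ln(2/\delta)}}\epsilon=O\Big(\frac{\ell^3\sqrt{d^*}\ln^2K}{\beta^3\epsilon}\Big).$$

Choose $C_1$ so that the bound in (F2), with $V=d^*$, is at most $\beta/16$. Since $Tm=O(\ell^2d^*\beta^{-4}\ln K)$, we can then choose $C_0$ so that

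$$K\ge\max\{4\eta T,\ 32k/\beta,\ 2Tm/\delta\}.$$

**Algorithm 1 (Private summary of $u$).**

1. Draw $\zeta\sim\mathrm{Lap}(4/\epsilon)$. Set $W=\max\{W_0,\|u\|_1+\zeta\}$ and $\sigma=u/\max\{W,\|u\|_1\}$.
2. For $t=1,\dots,T$:
   - Set $u_t=\eta\sum_{s<t}(\sigma-v_s)$.
   - Draw $m$ independent samples from $\nu_{u_t}$ and round each by Lemma B.1(3). Let $\hat h_t$ be the average of the resulting functions.
   - Choose $v_t\in\{\pm e_x:x\in\mathcal X\}$ maximizing $\langle v_t,\hat h_t\rangle$, with ties broken in a fixed order.
3. Output $v=W\bar v$, where $\bar v=\frac1T\sum_tv_t$.

The maximum exists because $\hat h_t$ takes finitely many values. Also $\|u_t\|_1\le2\eta T\le K/2$ for $t\le T+1$, so Lemma B.3 applies throughout.

**Privacy:** Releasing $W$ is $\epsilon/2$-DP. Fix $W$. The map $u\mapsto\sigma$ is $(2/W)$-Lipschitz in $\|\cdot\|_1$, so neighboring inputs move $\sigma$ by at most $4/W_0$.

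Given the earlier rounded samples, the earlier $v_s$ are fixed. Thus $u_t$ moves by at most $4\eta T/W_0\le1/4$. By Lemma B.3(2), each of the $Tm$ rounded samples is $(8\eta T/W_0,1/K)$-DP. By (F1), they are jointly $(\epsilon/2,\delta)$-DP. The output is a function of these samples and $W$.

**Accuracy:** Apply Lemma B.3(4) to $u_{T+1}=\eta T(\sigma-\bar v)$. Lemma B.3(3) gives $\|\bar h_{u_{t+1}}-\bar h_{u_t}\|_\infty\le24\eta$, so

$$\|\sigma-\bar v\|_{\mathcal C}\le\frac L{\eta T}+48\eta+\frac1T\sum_t\langle\sigma-v_t,\bar h_{u_t}\rangle.$$

Since $\|\sigma\|_1\le1$, the choice of $v_t$ ensures $\langle\sigma-v_t,\hat h_t\rangle\le0$. Therefore

$$\|\sigma-\bar v\|_{\mathcal C}\le\frac\beta2+\frac2T\sum_t\|\bar h_{u_t}-\hat h_t\|_\infty.\tag{5}$$

The rounded samples lie in $\mathcal H_0$, and the evaluation maps $c\mapsto c(x)$ on $\mathcal H_0$ form a class of VC dimension $d^*$. By (F2), the expected sup-norm distance from $\hat h_t$ to its conditional mean is at most $\beta/16$. That mean is within $2k/K\le\beta/16$ of $\bar h_{u_t}$. Hence $\mathbb E[\|\sigma-\bar v\|_{\mathcal C}\mid W]\le3\beta/4$.

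Finally, $\|u-W\sigma\|_1\le|\zeta|$ and $W\le W_0+\|u\|_1+|\zeta|$. It follows that

$$\mathbb E\|u-v\|_{\mathcal C}\le\beta\|u\|_1+\beta W_0+8/\epsilon.\qquad∎$$

### B.5 Proof of Theorem 2.3

Both protocols use the following step. Each silo encodes its weighted records as $u^{(i)}$ and sends a summary $v^{(i)}$. The server chooses $\hat c\in\mathcal C$ maximizing $\langle\sum_iv^{(i)},c\rangle$.

If the total weight is $B$, the weight misclassified by $c$ is $(B-\langle\sum_iu^{(i)},c\rangle)/2$. So the weight misclassified by $\hat c$ exceeds the minimum over $\mathcal C$ by at most

$$\sum_i\|u^{(i)}-v^{(i)}\|_{\mathcal C}.\tag{6}$$

**Agnostic case:** Run the step once with unit weights and $\beta=\alpha/2$. By (6), Theorem 2.2 and (F2), the expected excess error is at most $\alpha/2+\Delta/n+O(\sqrt{\ell/n})$. This is at most $\alpha$ for the stated $n$.

**Realizable case:** Let $b=\lceil\log_2n\rceil$ and $R=2b+1$. Give each record a counter $q$, initially $b$, and the weight $w(q)=\min\{1,2^{-q}\}$. Run the step $R$ times with $\beta=1/7$ and privacy parameters $(\epsilon/R,\delta/R)$.

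After each round the server announces its classifier. A record's counter rises by $1$ if it is classified correctly and falls by $2$ otherwise. The output is the majority of the $R$ classifiers.

A record's weight depends only on that record and the public classifiers. Privacy therefore follows from Theorem 2.2 and basic composition.

For accuracy, give each record the potential $\sum_{q'\ge q}w(q')$, and let $\Psi_t$ be the total potential before round $t$. Initially $\Psi_1=nN2^{1-b}\le2N$. A correct classification lowers a record's potential by $w(q)$. A mistake raises it by $w(q-1)+w(q-2)\le6w(q)$. If $B_t$ is the total weight and $E_t$ the misclassified weight, then

$$\Psi_{t+1}\le\Psi_t-B_t+7E_t.$$

By realizability and (6), the conditional expectation of $E_t$ is at most $B_t/7+N\Delta$. Hence $\mathbb E\Psi_{R+1}\le2N+7RN\Delta$.

A record misclassified by the majority ends with counter at most $2b-2(b+1)<0$, so its potential is at least $2$. The expected empirical error is thus $O(R\Delta/n)$. Majorities of $R$ concepts have $\Pi(2n)\le(2n+1)^{R\ell}$ by Sauer's lemma. Applying (F3) to each silo completes the proof. ∎

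### B.6 Proof of Theorem 2.4

Take $\beta=\alpha$ and the parameters of Appendix B.4. In each group, $N'$ silos run step 2 of Algorithm 1 together. Silo $i$ uses $\sigma_i=\frac1n\sum_jy_{i,j}e_{x_{i,j}}$ in place of $\sigma$, and sends $m'=\lceil m/N'\rceil$ rounded samples per iteration. The server averages the group's samples to form $\hat h_t$ and announces $v_t$.

**Privacy:** Each silo sends $Tm'$ samples, and one record moves its softmax input by at most $2\eta T/n$. By Lemma B.3(2) and (F1), it suffices that $n\ge32\eta T\sqrt{Tm'\ln(2/\delta)}/\epsilon$. This gives the second term of the theorem.

**Accuracy:** Let $\sigma=\mathbb E\sigma_i$ be the group's population vector, and define $u_t$ from $\sigma$. The derivation of (5) applies unchanged. By Lemma B.3(3), the mean of silo $i$'s softmax is, in every iteration, within

$$12\eta T\sup_{h\in\mathcal H}|\langle\sigma_i-\sigma,h\rangle|$$

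of $\bar h_{u_t}$. By (F2) and Lemma B.1(1), this has expectation $O(\eta T\sqrt{\ell/n})$. The first term of the theorem makes it at most $\beta/8$.

The sampling and rounding errors are bounded as before, so (5) gives $\mathbb E\|\sigma-\bar v\|_{\mathcal C}\le\beta$. The error of $c$ on the group is $(1-\langle\sigma,c\rangle)/2$. The server averages the groups' vectors $\bar v$ in proportion to group size and maximizes over $\mathcal C$. The expected excess error is at most $\alpha$. ∎

## C Proof of Theorem 3.1

Write $d=d^*$ and choose $c_1,\dots,c_d$ witnessing this dimension. Keep one point of $\mathcal X$ for each sign pattern. We may then take $\mathcal X=\{\pm1\}^d$ and $c_j(x)=x_j$.

Only finitely many data sets are now possible. Each message kernel has a density with respect to its average over the sender's possible data sets. Multiplying these densities shows that, with respect to a measure that does not depend on the data, the transcript has a bounded density of the form

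$$\prod_{i=1}^Nq_i(z,X_i).\tag{7}$$

**The instances.** For $\phi\in[0,\pi]^d$, let $\mu_\phi$ be the product distribution on $\{\pm1\}^d$ with means $\cos\phi_j$. Call $\lceil N/2\rceil$ silos *case silos* and the rest *control silos*.

Each record is *informative* with probability $p$. Otherwise it equals $((1,\dots,1),+1)$. An informative case has label $+1$ and features from $\mu_\phi$. An informative control has label $-1$ and features from $\mu_{\phi'}$.

Let $P_\phi$ be the transcript law when $\phi'=\phi$, and let $f_\phi$ be its density. For $\phi\in(0,\pi)^d$, the set $\{f_\phi>0\}$ does not depend on $\phi$. Define

$$I_j(\phi)=\mathbb E_{P_\phi}\big(\partial_j\ln f_\phi(Z)\big)^2,\qquad\kappa=n\sqrt N\Big(\frac{\epsilon p}{\sqrt d}+\sqrt\delta\Big).$$

**Step 1: Privacy bounds the Fisher information.**

**Lemma C.1.** *For all $\phi\in(0,\pi)^d$, $\ \frac1d\sum_jI_j(\phi)\le4\kappa^2$.*

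*Proof.* The functions $\chi_j(x)=(x_j-\cos\phi_j)/\sin\phi_j$ are centered and orthonormal under $\mu_\phi$, and $\partial_j\ln\mu_\phi=-\chi_j$.

Attach to each record a latent flag saying whether it is informative. Its score $\xi$ is $-\chi(x)$ if it is informative and $0$ otherwise. Let $\Xi_i$ be the sum of the scores in silo $i$, and put $g_i(Z)=\mathbb E[\Xi_i\mid Z]$. Then $\nabla\ln f_\phi=\sum_ig_i$.

By (7), the silos are conditionally independent given $Z$. So for $i\ne i'$,

$$\mathbb E\langle g_i,g_{i'}\rangle=\mathbb E\langle\Xi_i,\Xi_{i'}\rangle=0.$$

Hence $\sum_jI_j=\sum_iJ_i$, where $J_i=\mathbb E\|g_i\|_2^2=\mathbb E\langle g_i,\Xi_i\rangle$.

Fix one flagged record $\omega$ of silo $i$. Let $Q_\omega$ be the conditional law of $Z$ given $\omega$, and write $P=P_\phi$. Since $P$ is a mixture of the laws $Q_{\omega'}$, it is $(\epsilon,\delta)$-indistinguishable from $Q_\omega$. As measures,

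$$|Q_\omega-P|\le(e^\epsilon-1)P+\rho_\omega,\qquad\rho_\omega=(Q_\omega-e^\epsilon P)_++(e^{-\epsilon}P-Q_\omega)_+.$$

The measure $\rho_\omega$ has mass at most $2\delta$ and satisfies $\rho_\omega\le Q_\omega+P$. Because $\mathbb E\xi=0$,

$$\begin{aligned}
\mathbb E\langle g_i,\xi\rangle&=\mathbb E_\omega\int\langle g_i,\xi(\omega)\rangle\,d(Q_\omega-P)\\
&\le2\epsilon\,\mathbb E_\omega\int|\langle g_i,\xi(\omega)\rangle|\,dP+\sqrt{2\delta}\;\mathbb E_\omega\left[\|\xi(\omega)\|_2\Big(\int\|g_i\|_2^2\,d(Q_\omega+P)\Big)^{1/2}\right]\\
&\le2\epsilon p\sqrt{J_i}+2\sqrt{\delta dJ_i}.
\end{aligned}$$

The first term uses that $\xi$ vanishes unless the record is informative, in which case it has identity covariance. The second uses Cauchy–Schwarz, $\mathbb E\|\xi\|_2^2\le d$ and $\mathbb E_\omega Q_\omega=P$.

Summing over the silo's $n$ records gives $\sqrt{J_i}\le2n(\epsilon p+\sqrt{\delta d})$. Squaring and summing over silos proves the lemma. ∎

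**Step 2: Passing to a realizable instance.** Let $\mathsf H$ denote the $L^2$ distance between square roots of densities. It is a metric, and it bounds total variation distance from above.

Fix $j$ and the other angles $\phi_{-j}$, which the two groups share. Define

$$\lambda_j(\phi_{-j})=\frac12\int_0^\pi\sqrt{I_j(\phi)}\,d\phi_j.$$

We have $\|\partial_j\sqrt{f_\phi}\|_2=\frac12\sqrt{I_j}$. By Minkowski's integral inequality, any two laws $P_\phi$ on this path are within $\mathsf H$-distance $\lambda_j$. This extends to the endpoints by continuity. For uniformly random $j$ and $\phi$, Lemma C.1 and Jensen's inequality give $\mathbb E\lambda_j\le\pi\kappa$.

For signs $s,t$, let $P_{st}$ be the transcript law when feature $j$ equals $s$ in all informative cases and $t$ in all informative controls. The endpoints of the path are $P_{++}$ and $P_{--}$. The instance behind $P_{+-}$ is realized by $c_j$.

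By (7), the density of $P_{st}$ factors as $F_sG_t$, with one factor for each group. The AM–GM inequality gives

$$\begin{aligned}
\mathsf H^2(P_{++},P_{+-})+\mathsf H^2(P_{-+},P_{--})&=4-2\int(F_++F_-)\sqrt{G_+G_-}\\
&\le4-4\int\sqrt{F_+F_-G_+G_-}\\
&=2\,\mathsf H^2(P_{++},P_{--}).
\end{aligned}\tag{8}$$

By the triangle inequality, for every value of $\phi_j$,

$$\mathrm{TV}(P_\phi,P_{+-})\le(1+\sqrt2)\lambda_j.\tag{9}$$

**Step 3: No predictor correlates with many features.** For any $h:\{\pm1\}^d\to\{\pm1\}$, define

$$A_j(h)=\tfrac12\,\mathbb E_{x\sim\mu_\phi}\big[h(x^{j\to+1})-h(x^{j\to-1})\big]\in[-1,1],$$

where $x^{j\to s}$ is $x$ with coordinate $j$ set to $s$. This quantity does not depend on $\phi_j$.

In the realizable instance, the error rates of $h$ on informative cases and informative controls sum to $1-A_j(h)$. Therefore

$$\mathrm{err}(h)\ge\frac{\lfloor N/2\rfloor}N\,p\,\big(1-|A_j(h)|\big).\tag{10}$$

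We also have $\mathbb E_{\mu_\phi}[h\chi_j]=A_j(h)\sin\phi_j$. Bessel's inequality and Cauchy–Schwarz then give, for every $h$ and $\phi$,

$$\frac1d\sum_j|A_j(h)|\sin\phi_j\le\frac1{\sqrt d}.\tag{11}$$

Now let $h$ be the protocol's output. By (9),

$$\mathbb E_{P_{+-}}|A_j(h)|\le\mathbb E_{P_\phi}|A_j(h)|+(1+\sqrt2)\lambda_j.$$

Multiply by $\sin\phi_j$ and average over uniform $j$ and $\phi$. Neither the left side nor $\lambda_j$ depends on $\phi_j$, and $\mathbb E\sin\phi_j=2/\pi$. The law $P_\phi$ does not depend on $j$, so (11) applies to the first term on the right. We obtain

$$\mathbb E_{j,\phi}\,\mathbb E_{P_{+-}}|A_j(h)|\le\frac\pi{2\sqrt d}+(1+\sqrt2)\pi\kappa\le\frac\pi{2\sqrt d}+8\kappa.$$

Some choice of $(j,\phi_{-j})$ satisfies this bound. For the corresponding realizable instance, (10) gives (2). ∎

## D Proofs of the Corollaries

*Proof of Corollary 4.1.* The lower bound is (1) for stumps.

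For the upper bound, each silo sends its vector of $d$ empirical errors through the Gaussian mechanism. This vector has $\ell_2$ sensitivity at most $\sqrt d/n$. The server averages the vectors and outputs a minimizer $\hat c$. The target has pooled empirical error $\widehat{\mathrm{err}}=0$, so $\widehat{\mathrm{err}}(\hat c)$ is at most twice the sup norm of the averaged noise. Thus

$$\mathbb E\,\widehat{\mathrm{err}}(\hat c)=O\left(\frac{\sqrt{d\ln d\,\ln(2/\delta)}}{\epsilon n\sqrt N}\right).$$

A Bernoulli variable $Y$ with mean $q$ satisfies $\mathbb Ee^{q/2-Y}\le e^{q/2-q(1-1/e)}\le1$. Multiplying over the independent records and summing over $\mathcal C$ gives

$$\mathbb E\sum_{c\in\mathcal C}\exp\Big(\frac{nN}2\big(\mathrm{err}(c)-2\,\widehat{\mathrm{err}}(c)\big)\Big)\le d.$$

By Jensen's inequality, $\mathbb E\,\mathrm{err}(\hat c)\le2\,\mathbb E\,\widehat{\mathrm{err}}(\hat c)+2\ln d/(nN)$, as required. ∎

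*Proof of Corollary 4.2.* Use the instances of Theorem 3.1 for stumps. The vector $w=e_j$ is feasible and has zero loss. For every $w$, the squared loss is at least the classification error of $x\mapsto\mathrm{sign}\langle w,x\rangle$. The lower bound in (1) therefore applies to the excess risk. ∎
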